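\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{fullpage,microtype}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\extreals}{\overline{\reals}}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{Bilinear Functions to the Extended Reals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function from $\reals^d$ to $\reals\cup\{\pm\infty\}$ that is linear wherever the arithmetic makes sense is always a limit of ordinary linear functions.
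This paper asks whether the same holds for bilinear functions.
It does not, but the failure is confined to few dimensions.
Suppose the function is Borel and each of its slices is finite on a subspace of codimension at most $r$.
Then after deleting $O(r)$ dimensions, however large $d$ is, it is a lexicographic list of $r+1$ bilinear forms, hence a limit of bilinear forms.
The order $O(r)$ is optimal.
For non-Borel functions, one may have to delete $d-1$ dimensions even when $r=1$.
We describe these as well: after deleting $O(r^2)$ dimensions, the only new ingredients are derivations of the real field and their higher-order analogues.
\end{abstract}
\vskip2em

\section{Introduction}
A \emph{linear extended} function, in the sense of \citet{waggoner}, is a map from $\reals^d$ to $\extreals=\reals\cup\{\pm\infty\}$ that is homogeneous, and is additive whenever the sum is not $\infty-\infty$.
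Every such function is lexicographic.
It consults finite linear functions $p_1,\dots,p_t$ in order and returns $\pm\infty$ according to the first nonzero one; if all vanish, it returns the value of one more finite linear function.
The number $t$ is its \emph{rank}.
These functions are exactly the pointwise limits of finite linear functions, the points of the \emph{astral space} of \citet{dudik}.

What, then, is a ``bilinear'' function to the extended reals?
We have not found this question in the literature, and it has two natural answers.
One can ask that $B(x,y)$ be linear extended in each argument separately; we call such a $B$ \emph{bilinear extended}.
Or one can ask that $B$ be a limit of finite bilinear forms, equivalently a linear extended function of $x\otimes y$; we call such a $B$ \emph{tame}.
For finite-valued functions the answers agree, by the universal property of the tensor product.
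With infinite values they do not.
On $\reals^2\times\reals^2$, consider
\begin{equation}\label{eqn:cubic}
  B(x,y)=\begin{cases}\infty & x_1^3y_1+x_2^3y_2>0\\ 0 & x_1^3y_1+x_2^3y_2=0\\ -\infty & x_1^3y_1+x_2^3y_2<0.\end{cases}
\end{equation}
This is linear extended in $y$.
It is also linear extended in $x$, because the polynomial has the sign of $x_1y_1^{1/3}+x_2y_2^{1/3}$.
But its zero set is too curved to come from a bilinear form.

The main result is that, among Borel functions, behavior of this kind cannot spread over many dimensions.
Let $B:V\times W\to\extreals$ be Borel and bilinear extended on finite-dimensional spaces, with every slice $B(x,\cdot)$ of rank at most $r$.
Theorem \ref{thm:borel} gives subspaces $V',W'$ of codimensions at most $9r$ and $10r$, and finite bilinear forms $b_1,\dots,b_{r+1}$, such that
\[ B(x,y)=\lim_{n\to\infty}\bigl(n^rb_1(x,y)+\dots+nb_r(x,y)+b_{r+1}(x,y)\bigr)\qquad\text{for all }(x,y)\in V'\times W'. \]
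The bounds do not depend on the dimensions of $V$ and $W$.
They are optimal up to a constant factor, since a total codimension of $r$ can be necessary (Proposition \ref{prop:lower}).

\paragraph{Beyond Borel functions.}
Linear extended functions on $\reals^d$ are automatically Borel, but bilinear ones are not.
Let $D:\reals\to\reals$ be a nonzero \emph{derivation}, an additive map with $D(st)=sD(t)+tD(s)$.
These exist by the axiom of choice \citep[Ch.~14]{kuczma}.
On $\reals^d\times\reals^d$, the function
\begin{equation}\label{eqn:derivation}
  B(x,y)=\infty\cdot(x\cdot y)+\sum_{i=1}^d D(x_i)\,y_i
\end{equation}
is bilinear extended with slices of rank at most one.
Yet it is not tame on any pair of subspaces of total codimension less than $d-1$ (Proposition \ref{prop:derivation}).

Theorem \ref{thm:general} shows that there is no third source of examples.
With no regularity assumption, and on spaces of any dimension, $B$ becomes a lexicographic list of \emph{twisted} forms (Definition \ref{def:twist}) once $O(r^2)$ dimensions are deleted from $W$.
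A twist is a triangular ring homomorphism from $\reals$ to a matrix algebra, and (\ref{eqn:derivation}) uses the simplest nontrivial kind.

\paragraph{Earlier work.}
The closest results concern finite fields.
The set where $B$ is finite has subspaces for all of its rows and columns, so it is a real analogue of a \emph{transverse set} in $\mathbb{F}_p^n\times\mathbb{F}_p^n$.
\citet{bienvenu} construct transverse sets that are not cut out by bilinear forms, using non-projective bijections of a projective line.
Example (\ref{eqn:cubic}) is an order-preserving version of their idea.
\citet{milicevic} gives a direct proof that a transverse set of density $p^{-r}$ contains the zero set of $O(r)$ bilinear forms on subspaces of codimensions $O(r^3)$ and $O(r^2)$.
\citet{gowers} study when a bilinear map on such a zero set extends.
Like Mili\'cevi\'c, we recover linear maps from a family of mostly independent subspaces, as in the fundamental theorem of projective geometry.
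Here we must also recover signs and finite values, at every point of $V'\times W'$.
The order on $\extreals$ lets us recover one form at a time, and this is what gives a linear bound.
That bound also uses a tangent-space argument from work on slice rank \citep{cohen,adiprasito}.

The link between derivations and the quadric $x\cdot y=0$ is known in incidence geometry.
\citet{smith} and \citet{cardinali} use derivations to describe the universal cover of the natural embedding of the point--hyperplane geometry, and (\ref{eqn:derivation}) is an instance of the same phenomenon.

\paragraph{Preliminaries.}
All vector spaces are real, and they are finite-dimensional until Section \ref{sec:general}.
For a subspace $U$ of the dual $W^*$, write $U^\perp\subseteq W$ for the common kernel of its members.
Subspaces are \emph{independent} if their sum is direct.

A sum in $\extreals$ is \emph{legal} unless its terms are $\infty$ and $-\infty$, and $0\cdot\infty=0$.
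A function $f:W\to\extreals$ is linear extended if $f(ty)=tf(y)$ for all $t\in\reals$, and $f(y+y')=f(y)+f(y')$ whenever the right side is legal.
The set $f^{-1}(\reals)$ is then a subspace, and its codimension is the rank of $f$.
Define
\[ \lex(s_1,\dots,s_k;s_{k+1})=\begin{cases}\infty\cdot s_i&\text{if $s_i$ is the first nonzero entry among $s_1,\dots,s_k$,}\\ s_{k+1}&\text{if $s_1=\dots=s_k=0$.}\end{cases} \]
We use Propositions 2.7 and 2.8 of \citet{waggoner} in the following form.
The linear extended functions on $W$ are exactly the functions $\lex(p_1,\dots,p_t;q)$ with $p_i,q\in W^*$.
The $p_i$ can be taken linearly independent, and then $t$ is the rank.
We call them the \emph{layers}, and $q$ the \emph{finite part}.
Each layer is unique up to positive scaling and adding a combination of earlier layers.
The finite part is unique up to adding a combination of layers.
In particular, restricting to a subspace on which $j$ independent combinations of layers vanish lowers the rank by at least $j$.

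\section{Bilinear extended functions}

\begin{definition}[Bilinear extended, rank, tame]
A function $B:V\times W\to\extreals$ is \emph{bilinear extended} if $B(x,\cdot)$ and $B(\cdot,y)$ are linear extended for all $x$ and $y$.
Its \emph{rank} is the supremum of the ranks of the slices $B(x,\cdot)$.
It is \emph{tame} if $B=\lex(b_1,\dots,b_k;b_{k+1})$ for some finite bilinear forms $b_i$.
\end{definition}
The rank refers to one family of slices only.
Nothing will be assumed about the ranks of the slices $B(\cdot,y)$.

\begin{proposition}[Tame functions]\label{prop:tame}
For $B:V\times W\to\extreals$, the following are equivalent: (1) $B$ is tame; (2) $B(x,y)=F(x\otimes y)$ for a linear extended $F$ on $V\otimes W$; (3) $B$ is the pointwise limit of a sequence of finite bilinear forms.
\end{proposition}
\begin{proof}
Bilinear forms are linear functions on $V\otimes W$, so (1) and (2) are equivalent.
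Given (1), the forms $n^kb_1+\dots+nb_k+b_{k+1}$ give (3).
For (3) $\Rightarrow$ (2), we use that any sequence of linear functions $\varphi_n$ has a subsequence converging pointwise to a linear extended function \citep{dudik}.
Indeed, either a subsequence converges to a finite linear function, or along a subsequence $\|\varphi_n\|\to\infty$ and $\varphi_n/\|\varphi_n\|\to p$.
In the latter case $\varphi_n\to\infty\cdot p$ off $\ker p$, and we apply induction on the dimension to $\ker p$.
\end{proof}

Tame functions have finitely many parameters, while bilinear extended functions do not.
Take any real function $h$ on the lines through the origin of $\reals^2$.
Set $B(x,y)=\infty\cdot\det(x,y)$ when the determinant is nonzero, and $B(su,tu)=st\,h(\reals u)$ for unit vectors $u$.
This is bilinear extended of rank one for every $h$.

It is therefore necessary to discard some dimensions.
Stacking copies of (\ref{eqn:cubic}) gives a lower bound on how many.

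\begin{proposition}[Lower bound]\label{prop:lower}
For every $d\geq 2r$ there is a Borel bilinear extended function of rank $r$ on $\reals^d\times\reals^d$ that is not tame on any product of subspaces $V'\times W'$ with $\codim V'+\codim W'<r$.
\end{proposition}
\begin{proof}
Let $c(u,w)=u_1^3w_1+u_2^3w_2$, write $x^i=(x_{2i-1},x_{2i})$, and set
\[ B(x,y)=\lex\bigl(c(x^1,y^1),\dots,c(x^r,y^r);0\bigr). \]
As with (\ref{eqn:cubic}), this is bilinear extended, and it has rank $r$.

Let $V_i=\{x\in V':x^1=\dots=x^{i-1}=0\}$.
Counting dimensions, the map $x\mapsto x^i$ from $V_i$ to $\reals^2$ fails to be onto for at most $\codim V'$ indices $i$.
The same holds for the corresponding subspaces $W_i$ of $W'$.
So both maps are onto for some $i$.
Choose planes in $V_i$ and $W_i$ on which they are bijections, and use $u=x^i$ and $w=y^i$ as coordinates.
On the product of these planes, $B=\infty\cdot c$ wherever $c\neq0$.

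Suppose $B$ is tame there, and let $b$ be the first nonzero form in its list.
It is not the finite part, because $B$ takes infinite values.
So $B$ is locally constant where $b\neq0$.
But $c$ takes both signs near every point $u=(1,t)$, $w=(t^3,-1)$.
Hence $b$ vanishes at these points, that is, $b_{11}t^3-b_{12}+b_{21}t^4-b_{22}t=0$ for all $t$.
This forces $b=0$, a contradiction.
\end{proof}

Both upper bounds use the following immediate consequence of additivity.
\begin{observation}\label{obs:agree}
Let $W=W_1+W_2$.
If two linear extended functions on $W$ agree on each of the subspaces $W_1,W_2$ and are finite on $W_1$, then they are equal.
\end{observation}

\section{Borel functions}

This section proves the linear upper bound.
The plan is to show, one layer at a time, that the layers of $B(x,\cdot)$ depend linearly on $x$ for most $x$ in some open set.
Whenever the argument is obstructed, we will find a way to lower the rank by some $j\geq1$ while deleting only $O(j)$ dimensions.

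\subsection{Definitions}
A property holds for \emph{generic} points of an open set if it fails only on a meager subset.
We use the following facts \citep[8.26, 8.41, 9.9, 14.12]{kechris}.
A nonmeager Borel set $X$ is comeager in some nonempty open set, and $X-X$ contains a neighborhood of $0$.
A Borel subset of a product is comeager if and only if its generic section is comeager (Kuratowski--Ulam).
A function with a Borel graph is Borel.

Two elementary facts will also be used without comment.
First, preimages of meager sets under surjective affine maps are meager.
For example, a property of generic pairs holds for $(a+x,x')$ when the triple $(a,x,x')$ is generic.
Second, suppose some vectors depend affinely on a parameter.
Then the set of parameters where they are linearly independent, modulo any fixed subspace, is open, and it is dense if nonempty.

In this section a \emph{cone} is a nonempty open convex cone $O\subseteq V$.
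A cone is closed under addition, and finitely many translates of it always have a common point.

\begin{lemma}[Measurability]\label{lemma:measurable}
If $B$ is Borel and bilinear extended, then the rank of $B(x,\cdot)$ is a Borel function of $x$, and its layers and finite part can be chosen as Borel functions of $x$.
\end{lemma}
\begin{proof}
Identify $W^*$ with $W$ by an inner product.
Take the layers $p_i(x)$ orthonormal, with $p_i(x)=0$ when $i$ exceeds the rank.
Suppose $p_1,\dots,p_k$ are Borel, and let $\Pi_x$ be the orthogonal projection onto their common kernel.
The rank exceeds $k$ exactly when $B(x,\Pi_xe)$ is infinite for some $e$ in a fixed basis, a Borel condition.
In that case $p_{k+1}(x)$ is the unique unit vector $p=\Pi_xp$ such that $p\cdot y>0$ implies $B(x,\Pi_xy)=\infty$ for all $y$ in a fixed countable dense set.
So $p_{k+1}$ has a Borel graph.
For $k=\dim W$, the function $y\mapsto B(x,\Pi_xy)$ is a finite part.
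\end{proof}

\begin{definition}[Essential rank]
The \emph{essential rank} of $B$ is the least $r$ such that $B(x,\cdot)$ has rank at most $r$ for a nonmeager set of $x\in V$.
\end{definition}
The essential rank is at most the rank, and it is all that the theorem will need.

\subsection{Tool: from subspaces to linear maps}

\begin{lemma}[Linear sections]\label{lemma:sections}
Let $x\mapsto E_x$ be a Borel family of subspaces of a space $H$, all of the same dimension, defined on a comeager Borel subset of a cone $O\subseteq V$.
Suppose that $E_{x+x'}\subseteq E_x+E_{x'}$ for generic pairs in $O^2$, and that $E_x,E_{x'},E_{x''}$ are independent for generic triples in $O^3$.
Then for generic $a\in O$ and every $e\in E_a$, there is a linear map $\ell:V\to H$ such that
\[ \ell(x)\in E_x\quad\text{and}\quad e+\ell(x)\in E_{a+x}\qquad\text{for generic }x\in O. \]
\end{lemma}
\begin{proof}
We use finitely many instances of the hypotheses, each valid for generic $(a,x,x')$.
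Fix a generic $a$, so that they hold for generic $(x,x')$.
For generic $x$, the subspace $E_{a+x}$ lies in $E_a\oplus E_x$ and meets $E_x$ trivially.
So it is the graph of a linear map $E_a\to E_x$.
Let $u(x)$ be the image of $e$, that is, the unique member of $E_x$ with $e+u(x)\in E_{a+x}$.
The function $u$ is Borel.

For generic $(x,x')$, decompose $w=e+u(x+x')$ in $E_a\oplus E_x\oplus E_{x'}$.
Its first component is $e$, since $E_{x+x'}\subseteq E_x+E_{x'}$.
We have $w\in E_{a+x+x'}\subseteq E_{a+x}+E_{x'}$, so the sum of its first two components lies in $E_{a+x}$.
Hence the second component is $u(x)$.
By symmetry the third is $u(x')$.
Thus
\begin{equation}\label{eqn:cauchy}
u(x+x')=u(x)+u(x')\qquad\text{for generic }(x,x')\in O^2.
\end{equation}

Now fix any $z\in V$.
For generic $(x,x')\in(O\cap(O-z))^2$, equation (\ref{eqn:cauchy}) gives $u(x+z)+u(x')=u(x)+u(x'+z)$.
So $u(x+z)-u(x)$ takes a single value $\ell(z)$ for generic $x\in O\cap(O-z)$.
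Telescoping along $x$, $x+z$, $x+z+z'$ shows that $\ell$ is additive.
By (\ref{eqn:cauchy}), $\ell(z)=u(z)$ for generic $z\in O$.
Therefore $\ell$ is bounded on some nonmeager Borel set $X$, hence on the neighborhood $X-X$ of $0$.
An additive map that is bounded near $0$ is linear.
\end{proof}

\subsection{Tool: deleting dependent forms}
The next lemma says that linear layers can fail to be independent only if some of them are cheap to delete.
Its proof adapts the tangent-space argument of \citet{cohen}.
Given linear maps $\ell_1,\dots,\ell_k:V\to W^*$ and $\lambda\in\reals^k$, write $\ell_\lambda=\sum_i\lambda_i\ell_i$.

\begin{lemma}[Deletion]\label{lemma:delete}
Suppose that for all $x_1,\dots,x_m\in V$, the $mk$ vectors $\ell_i(x_h)$ are linearly dependent.
Then there are a subspace $\Lambda\subseteq\reals^k$ of dimension $j\geq1$ and subspaces $V_1\subseteq V$, $W_1\subseteq W$, each of codimension less than $mj$, such that $\ell_\lambda(x)$ vanishes on $W_1$ for all $\lambda\in\Lambda$ and $x\in V_1$.
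\end{lemma}
\begin{proof}
For $\lambda=(\lambda^1,\dots,\lambda^m)\in(\reals^k)^m$, define $T_\lambda:V^m\to W^*$ by $T_\lambda(x_1,\dots,x_m)=\sum_h\ell_{\lambda^h}(x_h)$.
Consider the semialgebraic set
\[ I=\{(\lambda,\xi):\lambda\neq0,\ \xi\in V^m,\ T_\lambda\xi=0\}. \]
Its fiber over every $\xi$ has dimension at least one, so $\dim I\geq m\dim V+1$.\footnote{If all fibers of a semialgebraic surjection have dimension $e$, then the domain has dimension $e$ more than the image. The dimension of a finite union is the largest of the dimensions. A semialgebraic set of dimension $e$ contains an $e$-dimensional $C^1$ submanifold. See \citet[Chs.~4 and 7]{dries}.}
Let $X_s$ be the set of nonzero $\lambda$ for which $T_\lambda$ has rank $s$.
The part of $I$ over a nonempty $X_s$ has dimension $\dim X_s+m\dim V-s$.
So some $X_s$ contains a $C^1$ submanifold of dimension at least $s+1$.
Fix a point $\lambda$ of it, with tangent space $\mathcal{T}$.

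Let $\mu\in\mathcal{T}$ be the velocity of a curve $\lambda(t)$ in $X_s$ with $\lambda(0)=\lambda$.
The rank is constant along the curve, so every $\xi\in\ker T_\lambda$ extends to a $C^1$ curve $\xi(t)\in\ker T_{\lambda(t)}$.
Differentiating gives $T_\mu\xi=-T_\lambda\xi'(0)$.
Thus $T_\mu(\ker T_\lambda)\subseteq\im T_\lambda$.

For some $h$, the projection $\Lambda=\{\mu^h:\mu\in\mathcal{T}\}$ has dimension $j\geq(s+1)/m$.
Put $V_1=\ker\ell_{\lambda^h}$ and $W_1=(\im T_\lambda)^\perp$.
Both have codimension at most $s<mj$.
For $x\in V_1$, the tuple with $x$ in place $h$ and zeros elsewhere lies in $\ker T_\lambda$.
So $\ell_{\mu^h}(x)\in\im T_\lambda$ for all $\mu\in\mathcal{T}$, as required.
\end{proof}

\subsection{The structure theorem}

\begin{theorem}[Structure of Borel functions]\label{thm:borel}
Let $B:V\times W\to\extreals$ be Borel and bilinear extended, with essential rank at most $r$.
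Then there are subspaces $V'\subseteq V$ and $W'\subseteq W$ with
\[ \codim V'\leq 9r,\qquad\codim W'\leq10r, \]
and finite bilinear forms $b_1,\dots,b_{r+1}$, such that $B=\lex(b_1,\dots,b_r;b_{r+1})$ everywhere on $V'\times W'$.
\end{theorem}
\begin{proof}
Lists can be padded with zero forms, so we may take $r$ to be the essential rank and use induction on it.
The $x$ for which $B(x,\cdot)$ is finite everywhere form a subspace.
If $r=0$, this subspace is nonmeager, hence all of $V$, and $B$ is a finite bilinear form.

Let $r\geq1$.
Call $B$ \emph{reducible} if, for some $j\geq1$, it has a restriction of essential rank at most $r-j$ to subspaces of codimensions at most $9j$ and $10j$.
In that case the induction hypothesis finishes the proof.
So assume $B$ is not reducible.

The set of $x$ whose slice has rank exactly $r$ is Borel, nonmeager, and invariant under positive scaling.
It is comeager in some open ball, hence in the cone $O$ that is the union of the positive rational multiples of this ball.
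We prove the following statement for $k=0,\dots,r$, the case $k=0$ being empty.
\begin{quote}
$(L_k)$\quad There are linear maps $\ell_1,\dots,\ell_k:V\to W^*$ such that, for generic $x\in O$, the first $k$ layers of $B(x,\cdot)$ can be taken to be $\ell_1(x),\dots,\ell_k(x)$.
\end{quote}
Assume $(L_k)$, and let $U_x$ be the span of $\ell_1(x),\dots,\ell_k(x)$.
By linearity, $U_{x+x'}\subseteq U_x+U_{x'}$.

\medskip\noindent\emph{Step 1: For generic $(x_1,\dots,x_9)$, the $9k$ vectors $\ell_i(x_h)$ are linearly independent.}

Otherwise they are always dependent, and Lemma \ref{lemma:delete} gives $\Lambda$, $j$, $V_1$, $W_1$.
The subspace $V_1$ might contain only exceptional points, so we enlarge it by one dimension.
Let $G$ be the set of $x\in O$ whose slice has rank $r$ and first layers $\ell_1(x),\dots,\ell_k(x)$.
It is comeager in $O$ and invariant under positive scaling.
If $V_1=V$, put $a=0$.
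If not, use Kuratowski--Ulam to choose $a\in O\setminus V_1$ with $G$ comeager in $O\cap(a+V_1)$.
In either case $G\cap V_2$ is nonmeager in $V_2=V_1+\reals a$, by the scaling invariance.

Let $W_2$ be the set of $y\in W_1$ at which $\ell_\lambda(a)$ vanishes for all $\lambda\in\Lambda$.
Then $\codim V_2\leq9j$ and $\codim W_2\leq10j$.
For $x\in G\cap V_2$, the functions $\ell_\lambda(x)$ with $\lambda\in\Lambda$ form a $j$-dimensional space of combinations of layers, and they vanish on $W_2$.
So $B$ has essential rank at most $r-j$ on $V_2\times W_2$.
This makes $B$ reducible, a contradiction.

\medskip
For Steps 2 and 3, suppose $k<r$.
Let $p_x$ be a Borel choice of layer $k+1$ (Lemma \ref{lemma:measurable}), and set $E_x=U_x+\reals p_x$.
This space has dimension $k+1$ for generic $x\in O$.

\medskip\noindent\emph{Step 2: For generic triples in $O^3$, the spaces $E_x,E_{x'},E_z$ are independent.}

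Suppose not.
By Step 1, generically any dependence involves one of $p_x,p_{x'},p_z$ with a nonzero coefficient.
So by symmetry, the Borel condition
\[ p_z\in U_z+E_x+E_{x'} \]
holds on a nonmeager set.
It therefore holds for generic $((x,x'),z)\in P\times Q$, for some nonempty open $P\subseteq O^2$ and $Q\subseteq O$.

Choose $((x_1,x_2),(x_3,x_4),z_1,\dots,z_5)$ generic in $P\times P\times O^5$.
Put $S=E_{x_1}+E_{x_2}$ and $S'=E_{x_3}+E_{x_4}$.
Then for generic $z\in Q$, the coset $p_z+U_z$ meets both $S$ and $S'$.

By Step 1, the space $N=U_{x_1}+\dots+U_{x_4}$ has dimension $4k$.
It lies in $S+S'$ with codimension at most $4$, and
\[ \dim(S\cap S')\leq4(k+1)-4k=4. \]
Again by Step 1, the five spaces $U_{z_1},\dots,U_{z_5}$ are independent modulo $N$.
So they cannot all contain a nonzero member of $S+S'$.
Thus $\ell_1(z),\dots,\ell_k(z)$ are linearly independent modulo $S+S'$ for at least one $z$, and hence for generic $z$.

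For generic $z\in Q$, take $u\in S$ and $u'\in S'$ in the coset $p_z+U_z$.
Their difference lies in $U_z\cap(S+S')=\{0\}$.
So $u$ is a nonzero combination of the layers of $B(z,\cdot)$ that lies in $S\cap S'$.
Hence $B$ has essential rank at most $r-1$ on $V\times(S\cap S')^\perp$.
This makes $B$ reducible with $j=1$, a contradiction.

\medskip\noindent\emph{Step 3: $(L_{k+1})$ holds.}

Take a generic pair $(x,x')\in O^2$ and let $Y=(U_x+U_{x'})^\perp$.
The first $k$ layers at $x$, $x'$ and $x+x'$ vanish on $Y$.
By Step 2, $p_x$ and $p_{x'}$ are linearly independent on $Y$.
If both are positive at $y\in Y$, then $B(x,y)=B(x',y)=\infty$.
Then $B(x+x',y)=\infty$, so $p_{x+x'}(y)\geq0$.
It follows that
\begin{equation}\label{eqn:positive}
p_{x+x'}\in\alpha p_x+\alpha'p_{x'}+U_x+U_{x'}\qquad\text{for some }\alpha,\alpha'\geq0.
\end{equation}
In particular $E_{x+x'}\subseteq E_x+E_{x'}$.
If $\alpha'$ were zero, the independent spaces $E_x$ and $E_{x+x'}$ would both lie in $E_x+U_{x'}$, which has dimension only $2k+1$.
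So $\alpha'>0$, and likewise $\alpha>0$.

Apply Lemma \ref{lemma:sections} with a generic $a$ and $e=p_a$, and call the resulting map $\ell_{k+1}$.
For generic $x$ we have $\ell_{k+1}(x)\in cp_x+U_x$ for some $c\in\reals$, and $p_a+\ell_{k+1}(x)\in E_{a+x}$.
Comparing with (\ref{eqn:positive}) for the pair $(a,x)$ gives $c=\alpha'/\alpha>0$.
So $\ell_{k+1}(x)$ can be taken as layer $k+1$.

\medskip
We now have $(L_r)$.
From here on $k=r$, and Step 1 still applies.

\medskip\noindent\emph{Step 4: The finite part is generically linear.}

Let $q_x$ be a Borel choice of the finite part, and define
\[ \widehat E_x=(U_x\times\{0\})+\reals\,(q_x,x)\ \subseteq\ W^*\times V. \]
For generic pairs, additivity of $B$ shows that $q_{x+x'}-q_x-q_{x'}$ vanishes on $(U_x+U_{x'})^\perp$.
So it lies in $U_x+U_{x'}$, and $\widehat E_{x+x'}\subseteq\widehat E_x+\widehat E_{x'}$.
Step 1 implies that $\dim V\geq9$, so generic triples of vectors are linearly independent.
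With Step 1, this makes generic triples of the spaces $\widehat E_x$ independent.

Lemma \ref{lemma:sections}, with $e=(q_a,a)$, gives a linear map whose value at generic $x$ lies in $c\,(q_x,x)+U_x\times\{0\}$ for some $c\in\reals$.
Adding $e$ gives a member of $\widehat E_{a+x}$, so $a+cx$ is a multiple of $a+x$.
Thus $c=1$.
Let $\ell_{r+1}$ be the first component of this linear map, and put
\[ b_i(x,y)=\ell_i(x)(y),\qquad B_0=\lex(b_1,\dots,b_r;b_{r+1}). \]
We have shown that $\Gamma=\{x\in V:B(x,\cdot)=B_0(x,\cdot)\}$ is comeager in $O$.

\medskip\noindent\emph{Step 5: From generic points to all points.}

If $z\in\Gamma$ and $y\in U_z^\perp$, then $B(z,y)$ is finite.
So $B(x,y)=B(z+x,y)-B(z,y)$ for every $x$, and the same holds for $B_0$.
Therefore
\begin{equation}\label{eqn:transfer}
z,\ z+x\in\Gamma\quad\implies\quad B(x,\cdot)=B_0(x,\cdot)\text{ on }U_z^\perp.
\end{equation}

Let $\Omega$ be the set of $x\in V$ for which there exist $z,z'$ making the $3r$ vectors $\ell_i(x),\ell_i(z),\ell_i(z')$, $i\leq r$, linearly independent.
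It is open, and it is nonempty by Step 1.
Fix $x\in\Omega$.
A generic pair $(z,z')\in(O\cap(O-x))^2$ has this independence property, and $z,z+x,z',z'+x$ all lie in $\Gamma$.
Independence gives
\[ W=(U_x^\perp\cap U_z^\perp)+U_{z'}^\perp. \]
By (\ref{eqn:transfer}), $B(x,\cdot)$ and $B_0(x,\cdot)$ agree on both summands, and they are finite on the first.
Observation \ref{obs:agree} gives $x\in\Gamma$.
So $\Omega\subseteq\Gamma$.

Finally fix $a\in\Omega$.
For any $x\in V$ we have $a+tx\in\Omega$ for small $t>0$.
By (\ref{eqn:transfer}) and homogeneity, $B(x,\cdot)=B_0(x,\cdot)$ on $U_a^\perp$.
So $B=B_0$ on $V\times U_a^\perp$, and $U_a^\perp$ has codimension $r$.
\end{proof}

\section{General functions}\label{sec:general}

We now drop the Borel assumption and allow $V$ and $W$ to have any dimension.
The first point is that Theorem \ref{thm:borel} fails, because of the following construction.

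\begin{definition}[Twisted form]\label{def:twist}
A \emph{twist} is a unital ring homomorphism $A$ from $\reals$ to the real $(k+1)\times(k+1)$ matrices such that every $A(t)-tI$ is strictly lower triangular.
A \emph{twisted form} is a map $\beta:V\times W\to\reals^{k+1}$ that is additive in $x$, is linear in $y$, and satisfies $\beta(tx,y)=A(t)\beta(x,y)$ for some twist $A$.
\end{definition}
In finite dimensions, the twisted forms are exactly the maps $\beta(x,y)=\sum_{i,j}y_jA(x_i)c_{ij}$ with $c_{ij}\in\reals^{k+1}$.
The trivial twist $A(t)=tI$ gives lists of bilinear forms.
In general, the entries of $A$ just below the diagonal are derivations, and lower entries satisfy higher-order Leibniz rules.
Such homomorphisms are studied by \citet{nyman}.

\begin{observation}\label{obs:twisted}
If $\beta$ is a twisted form with values in $\reals^{k+1}$, then $\lex\circ\,\beta$ is bilinear extended with rank at most $k$.
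\end{observation}
Since $\lex$ is linear extended, only homogeneity in $x$ needs checking.
It holds because the triangular shape of $A(t)$ gives $\lex(A(t)s)=t\lex(s)$.
Example (\ref{eqn:derivation}) is the case $A(t)=\bigl(\begin{smallmatrix}t&0\\ D(t)&t\end{smallmatrix}\bigr)$, with $c_{ii}=(1,0)$ and $c_{ij}=0$ for $i\neq j$.

\begin{proposition}[Twists are necessary]\label{prop:derivation}
If the function (\ref{eqn:derivation}) is tame on a product of subspaces $V'\times W'$, then $\codim V'+\codim W'\geq d-1$.
\end{proposition}
\begin{proof}
Otherwise the dot product has matrix rank at least two on $V'\times W'$.
Choose $u_1,u_2\in V'$ and $w_1,w_2\in W'$ with $u_i\cdot w_j=\delta_{ij}$.
The vectors $x(t)=u_1+tu_2$ and $y(t)=tw_1-w_2$ are orthogonal.
Applying $D$ coordinatewise,
\[ B(x(t),y(t))=(Du_1+t\,Du_2)\cdot y(t)-D(t). \]
A tame function equals a fixed bilinear form wherever it is finite, so the left side is a polynomial in $t$.
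Then $D$ is a polynomial.
Derivations vanish on $\mathbb{Q}$, so $D=0$, a contradiction.
\end{proof}
The function (\ref{eqn:derivation}) is locally constant off a closed null set.
So ``Borel'' in Theorem \ref{thm:borel} cannot be weakened to Lebesgue measurability or to the Baire property.

We next prove a converse to Observation \ref{obs:twisted}.
It needs a substitute for generic points.
Let $B$ have finite rank $r$.
The set $K_x=\{y:B(x,y)=0\}$ is a subspace of codimension at most $r+1$.
Let $N_x$ be its annihilator in the algebraic dual $W^*$.
The axioms give $N_{x+x'}\subseteq N_x+N_{x'}$, and $N_{tx}=N_x$ for $t\neq0$.

\begin{definition}[Fresh, robust]
Let $m=\max_x\dim N_x$.
A vector $z$ is \emph{fresh} for $(x_1,\dots,x_n)$ if $\dim N_z=m$ and $N_z\cap(N_{x_1}+\dots+N_{x_n})=\{0\}$.
The function $B$ is \emph{robust} if every list of four vectors has a fresh vector.
\end{definition}

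\begin{theorem}[Structure of general functions]\label{thm:general}
Let $V,W$ be real vector spaces and let $B:V\times W\to\extreals$ be bilinear extended with rank at most $r<\infty$.
Then there are a subspace $W'\subseteq W$ of codimension at most $2(r+1)(r+2)$, an integer $k\leq r$, and a twisted form $\beta:V\times W'\to\reals^{k+1}$ such that $B=\lex\circ\,\beta$ on $V\times W'$.
If $B$ is robust, one can take $W'=W$.
\end{theorem}
\begin{proof}
Suppose $(x_1,\dots,x_4)$ has no fresh vector.
Restricting $W$ to $K_{x_1}\cap\dots\cap K_{x_4}$ costs at most $4m$ dimensions.
It replaces each $N_z$ by its image modulo $N_{x_1}+\dots+N_{x_4}$, so it lowers $m$.
A function with $m=0$ is robust.
So we reach a robust function at a total cost of at most $4(1+\dots+(r+1))=2(r+1)(r+2)$.
Assume from now on that $B$ is robust.

We use two facts repeatedly.
First, if $z$ is fresh for a list containing $x$, then so is $z+x$.
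This is because $N_{z+x}+N_x=N_z+N_x$ and $\dim N_{z+x}\leq m$.
Second, if $N_u,N_v,N_w$ are independent, then $W$ maps onto $W/K_u\times W/K_v\times W/K_w$.
Consequently
\begin{equation}\label{eqn:split}
K_u=(K_u\cap K_v)+(K_u\cap K_w),\qquad W=(K_u\cap K_v)+K_w.
\end{equation}

Fix $a$ with $\dim N_a=m$, and let $\pi:W\to M=W/K_a$ be the quotient map.
Then $B(a,\cdot)=F\circ\pi$ for a linear extended $F$ on $M$ that vanishes only at $0$.

\medskip\noindent\emph{Step 1: Fresh vectors.}

Let $z$ be fresh for $a$.
Then $a$, and hence $a+z$, is fresh for $z$, so $W=K_{a+z}+K_z$.
Also $K_{a+z}\cap K_z\subseteq K_a$.
So there is a unique linear map $\theta(z):W\to M$ equal to $0$ on $K_z$ and to $-\pi$ on $K_{a+z}$.
On $K_{a+z}$ we have $B(z,\cdot)=-B(a,\cdot)$.
Observation \ref{obs:agree} now gives
\begin{equation}\label{eqn:value}
B(z,\cdot)=F\circ\theta(z).
\end{equation}

Let $z'$ be fresh for $(a,z)$.
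We claim that
\begin{equation}\label{eqn:additive}
\theta(z+z')=\theta(z)+\theta(z').
\end{equation}
The spaces $N_{z'},N_{a+z},N_z$ are independent.
By (\ref{eqn:split}), any $y\in K_{z'}$ is a sum $y_1+y_2$ with $y_1\in K_{z'}\cap K_{a+z}$ and $y_2\in K_{z'}\cap K_z$.
Then $y_1\in K_{a+z+z'}$ and $y_2\in K_{z+z'}$, so both sides of (\ref{eqn:additive}) send $y$ to $-\pi y_1$.
Symmetrically, they agree on $K_z$.
Since $K_z+K_{z'}=W$, the claim follows.

\medskip\noindent\emph{Step 2: All vectors.}

For $x\in V$, choose $z$ fresh for $(a,x)$ and define the linear map
\[ \beta(x)=\theta(x+z)-\theta(z):W\to M. \]
If $z'$ is fresh for $(a,x,z)$, then (\ref{eqn:additive}) gives
\[ \theta(x+z)+\theta(z')=\theta(x+z+z')=\theta(z)+\theta(x+z'), \]
so $z$ and $z'$ define the same map.
Any two choices $z,z''$ can be compared through a vector fresh for $(a,x,z,z'')$.
So $\beta(x)$ is well defined.
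Taking $z$ fresh for $(a,x,x')$ and telescoping along $z$, $x'+z$, $x+x'+z$ shows that $\beta$ is additive.

Let $z$ be fresh for $(a,x)$.
For $y\in K_z$, equation (\ref{eqn:value}) gives
\[ B(x,y)=B(x+z,y)=F(\theta(x+z)y)=F(\beta(x)y). \]
The same holds on $K_{z'}$ for $z'$ fresh for $(a,x,z)$.
By (\ref{eqn:split}), $W=(K_x\cap K_z)+K_{z'}$.
So Observation \ref{obs:agree} gives $B(x,\cdot)=F\circ\beta(x)$.
In particular $\ker\beta(x)=K_x$.

\medskip\noindent\emph{Step 3: Scalars.}

Let $t\neq0$.
If $\dim N_z=m$, then $\beta(z)$ and $\beta(tz)$ are surjections onto $M$ with the same kernel.
So $\beta(tz)=A_z(t)\beta(z)$ for a unique invertible linear map $A_z(t)$ of $M$.
If $z$ is fresh for $x$, additivity gives
\[ A_{z+x}(t)\bigl(\beta(z)+\beta(x)\bigr)=A_z(t)\beta(z)+\beta(tx). \]
On $K_x$, the maps $\beta(x)$ and $\beta(tx)$ vanish while $\beta(z)$ is still onto.
So $A_{z+x}(t)=A_z(t)$, and therefore $\beta(tx)=A_z(t)\beta(x)$.
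Taking $x=a$ shows that $A_z=A_a$ whenever $z$ is fresh for $a$.
Put $A=A_a$ and $A(0)=0$.
Choosing $z$ fresh for $(a,x)$, we obtain $\beta(tx)=A(t)\beta(x)$ for all $x$ and $t$.
Since $\beta(a)$ is onto, $A$ is a unital ring homomorphism, and $F(A(t)s)=tF(s)$ for all $s\in M$.

Let $s_1,\dots,s_k$ be layers of $F$, so that $k\leq r$.
Because $F$ vanishes only at $0$, either these are coordinates on $M$, or they become coordinates when the finite part $s_{k+1}$ is appended.
For $t\neq0$, the invertible map $A(t)/t$ preserves $F$.
By uniqueness of layers, $s_i\circ A(t)$ lies in the span of $s_1,\dots,s_i$ for each $i\leq k$.
So $A(t)$ is lower triangular in these coordinates.
Each diagonal entry is a unital ring homomorphism $\reals\to\reals$, hence the identity.
If $\dim M=k$, append a zero coordinate to $\beta$ and a diagonal entry $t$ to $A(t)$.
In either case $\beta(x,y)=\beta(x)y$ is a twisted form with $B=\lex\circ\,\beta$.
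\end{proof}

For robust Borel functions, no dimensions need to be deleted at all.
\begin{corollary}[Rigidity]
On finite-dimensional spaces, every robust Borel bilinear extended function is tame.
\end{corollary}
\begin{proof}
In the notation above, let $z$ be fresh for $a$.
The map $(\beta(a),\beta(z)):W\to M\times M$ is onto, so it has a linear right inverse $y(u,s)$.
Then $B(a+tz,y(u,s))=F(u+A(t)s)$, which vanishes exactly when $u=-A(t)s$.
So each additive map $t\mapsto A(t)s$ has a Borel graph, and is therefore linear.
This gives $A(t)=tI$.
\end{proof}

Several questions remain.
The least total codimension that suffices for all Borel functions of rank $r$ lies between $r$ and $19r$, and we do not know its exact value.
We also do not know whether Theorem \ref{thm:general} holds with a linear bound when both spaces may be restricted.
Finally, the codimension bounds say nothing when the rank is comparable to the dimension.
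It would be interesting to know whether every Borel bilinear extended function on $\reals^d\times\reals^d$, of any rank, is tame on some pair of subspaces of dimension $\Omega(d)$.

\end{document}
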